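# Coherent risk measures with separable dual sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual set of the mean upper semideviation is an affine image of a box, so it enters the master problem of a scenario decomposition method through simple bounds. We ask which law invariant coherent risk measures on bounded random variables admit such a description, allowing uncoupled blocks of $d$ variables in place of intervals. When limits of such descriptions are admitted, we characterize these measures for every $d$. We also show that the largest of them below the conditional value at risk is the expected conditional value at risk of $d+1$ independent draws.

For exact descriptions on $N\ge 3d+11$ equally likely scenarios, we prove that the mean upper semideviations are the only permutation invariant coherent risk measures that need fewer than $N(N-1)/(d(d+1))$ blocks. For every $d$ this threshold is attained for infinitely many $N$. Finally, we find the exact block size needed by a two stage composition of semideviations with positive coefficients.

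## 1 Introduction

Scenario decomposition replaces a coherent risk measure [1] by a maximum of expectations and passes the set of admissible probabilities to a master problem. Collado, Papp and Ruszczyński [5] build cutting plane and bundle methods in this way for the mean upper semideviation $\mathbb E Z+a\,\mathbb E[Z-\mathbb EZ]_+$, with $a\in[0,1]$. On scenarios with probabilities $p_1,\dots,p_N$, its admissible densities are

$$\mu_i=1+\xi_i-\sum_{k=1}^N p_k\xi_k,\qquad 0\le \xi_i\le a. \tag{1}$$

No constraint links two of the variables $\xi_i$. They enter the master problems (55) and (74) of [5] with bounds only, and a worst density can be found one variable at a time. The absence of links is a real restriction, since a single linking equation already describes any polytope through weights on its vertices. It is natural to ask which other risk measures can be described without links, and at what cost.

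In this article we answer this question for law invariant measures, allowing the variables to come in uncoupled blocks of size $d$. Theorem 5 describes all measures whose dual sets are limits of such sets. Theorem 8 gives their exact best approximation of the conditional value at risk from below. At a fixed level, its relative error in the risk premium is of order $d^{-1/2}$. Theorem 10 concerns exact descriptions on $N\ge 3d+11$ equally likely scenarios. The semideviation needs at most $N$ blocks, and every other permutation invariant coherent risk measure needs at least $N(N-1)/(d(d+1))$. The description itself is not assumed to be symmetric. Theorem 11 treats the composition of semideviations in the two stage model of [5].

Kusuoka [13] represents all law invariant coherent risk measures, but his theorem does not address the decomposition of their dual sets. Our basic examples are known: see [15] for the semideviation and Gini models, and [4, 6] for measures built from independent draws. Levy, Carmon, Duchi and Sidford [14] bound the bias of the sample conditional value at risk. We show that no approximation from below with the same block size does better. For $d=1$ our sets are zonotopes and zonoids [3, 17], and Theorem 5 is then a close relative of known results on exchangeable increments [11] and symmetric subspaces of $L_1$ [16]. Its proof uses Kingman's device of ordering weights to obtain compactness [12]. We know of no earlier version of Theorem 5 for general $d$, or of Theorems 8, 10 and 11.

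## 2 Basics

We work with bounded random costs on an atomless probability space. A *coherent risk measure* is a real valued functional $\rho$ that is convex, nondecreasing and positively homogeneous, and satisfies $\rho(Z+c)=\rho(Z)+c$ for constants $c$. It is *law invariant* if $\rho(Z)$ depends only on the distribution of $Z$. Throughout, $Z_1,Z_2,\dots$ are independent copies of $Z$.

The same axioms define coherent risk measures on $\mathbb R^N$. Each of them is the support function

$$h_A(z)=\max_{q\in A}\langle q,z\rangle$$

of a unique compact convex subset $A$ of the probability simplex $\mathcal P_N$. We call $A$ its *dual set*. In the notation of (1), $q_i=p_i\mu_i$.

A law invariant $\rho$ induces a risk measure on every finite probability space. For $N$ equally likely scenarios we denote it by $\rho_N$ and its dual set by $A_N$. Both are invariant under permutations of the coordinates. We write $e_i$ for the unit vectors, $\mathbf 1$ for their sum, and $\bar z$ for the mean of the coordinates of $z$.

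Minkowski addition of compact convex sets corresponds to addition of support functions. Hausdorff convergence corresponds to their uniform convergence on bounded sets [17].

A set $A\subset\mathbb R^N$ is *$d$-separable with $M$ blocks* if

$$A=K_1+\dots+K_M,$$

where the $K_l$ are nonempty compact convex sets of dimension at most $d$. We always take $d\ge1$. Equivalently, $A$ is an affine image of a product of $M$ compact convex subsets of $\mathbb R^d$. Its support function is then partially separable in the sense of [8]. A Hausdorff limit of $d$-separable sets, with any numbers of blocks, is *weakly $d$-separable*. For $d=1$ these two classes are the zonotopes and the zonoids.

We denote by $\mathcal R_d$ the class of law invariant coherent risk measures for which every $A_N$ is weakly $d$-separable. By (1), $\mathcal R_1$ contains the semideviations. It also contains the Gini measure $\mathbb E\max(Z_1,Z_2)$, for which

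$$\rho_N(z)=\bar z+\frac1{N^2}\sum_{i<j}|z_i-z_j|. \tag{2}$$

## 3 Separable Subsets of the Simplex

We first show that the blocks may be taken to be dual sets themselves. The argument rests on the fact that the smallest enclosing homothet of a simplex is additive under Minkowski sums, which is also used in [2].

**Lemma 1.** *Every weakly $d$-separable set $A\subset\mathcal P_N$ is a limit of finite sums $\sum_l w_lK_l$, where $w$ is a probability vector and the $K_l\subset\mathcal P_N$ are compact convex sets of dimension at most $d$.*

*Proof.* Take $d$-separable sets converging to $A$, and project them orthogonally onto the hyperplane $\langle\mathbf 1,q\rangle=1$. Their coordinates are then at least $-\varepsilon$, with $\varepsilon\ge0$ tending to zero. The map $q\mapsto(q+\varepsilon\mathbf 1)/(1+N\varepsilon)$ takes them into $\mathcal P_N$. Affine maps preserve separability, so it suffices to treat a finite sum $A=\sum_l B_l\subset\mathcal P_N$ with $\dim B_l\le d$.

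The sum of the coordinates is constant on $A$, hence on each $B_l$. Put $c^l_i=\min_{q\in B_l}q_i$. Then $B_l-c^l=w_lK_l$ for some $w_l\ge0$ and $K_l\subset\mathcal P_N$ with $\dim K_l\le d$. The vector $\sum_l c^l$ has coordinates $\min_{q\in A}q_i\ge0$, so it equals $w_0K_0$ for some $w_0\ge 0$ and a point $K_0$ of $\mathcal P_N$. Thus $A=\sum_{l\ge0}w_lK_l$, and summing coordinates gives $\sum_{l\ge0}w_l=1$. □

For a compact convex set $K\subset\mathcal P_N$ define

$$\tau(K)=\sum_{i=1}^N\max_{q\in K}q_i .$$

This functional is at least one, continuous, and linear under Minkowski combinations.

**Lemma 2.** *Let $K\subset\mathcal P_N$ be compact and convex, of dimension at most $d$. There are a probability vector $w$ and compact convex sets $L_s\subset\mathcal P_N$, each supported on at most $d+1$ coordinates, such that*

$$K\subset\sum_s w_sL_s,\qquad \tau(K)=\sum_s w_s\tau(L_s).$$

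*Consequently, $\tau(A)\le d+1$ for every weakly $d$-separable $A\subset\mathcal P_N$.*

*Proof.* Discard the coordinates that vanish on $K$. Then $K$ contains a strictly positive vector, and so

$$T=\{t\ge0:\ \langle t,q\rangle=1\text{ for all }q\in K\}$$

is bounded. At most $d+1$ of its equations are independent. Hence $T$ is a polytope whose vertices have at most $d+1$ nonzero entries.

Write $\mathbf 1\in T$ as a convex combination $\sum_s w_st^s$ of vertices, and put $L_s=\{(t^s_iq_i)_i:q\in K\}$. By the definition of $T$, these are subsets of the simplex. The identities $\sum_s w_st_i^s=1$ give both the inclusion and the equality. The last assertion follows from $\tau(L_s)\le d+1$ and Lemma 1. □

**Lemma 3.** *Let $\rho$ be law invariant and coherent, and suppose that $A_N$ is weakly $d$-separable for all $N$ in an infinite set $\mathcal N$. Then $\mathbb E\rho_N(Z_1,\dots,Z_N)\to\rho(Z)$ along $\mathcal N$, for every bounded $Z$.*

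*Proof.* Symmetry and Lemma 2 give $q_i\le(d+1)/N$ on $A_N$. Therefore

$$|\rho_N(z)-\rho_N(z')|\le\frac{d+1}{N}\|z-z'\|_1. \tag{3}$$

Let $F$ be the distribution function of $Z$. Let $z_i^-$ and $z_i^+$ be the infimum and supremum of $F^{-1}$ on $((i-1)/N,i/N)$. Law invariance and monotonicity give $\rho_N(z^-)\le\rho(Z)\le\rho_N(z^+)$. Also, $\|z^+-z^-\|_1\le2\|Z\|_\infty$.

If $Z^\uparrow$ is the ordered sample and $F_N$ its empirical distribution function, then

$$\frac1N\|Z^\uparrow-z^\pm\|_1\le\int_0^1|F_N^{-1}-F^{-1}|+\frac{2\|Z\|_\infty}{N}.$$

The integral equals $\int_{\mathbb R}|F_N-F|$, whose expectation is at most $\|Z\|_\infty/\sqrt N$. The claim follows from (3). □

## 4 The Representation

### 4.1 General blocks

Let $Q=\{q\in\ell^2:q\ge0,\ \sum_iq_i\le1\}$. Let $\mathcal K_d$ be the space of nonempty compact convex subsets of $Q$ of dimension at most $d$, with the Hausdorff metric $d_H$ of $\ell^2$. For $K\in\mathcal K_d$ define

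$$\rho^K(Z)=\mathbb E\max_{q\in K}\Big[\sum_i q_iZ_i+\Big(1-\sum_iq_i\Big)\mathbb EZ\Big]. \tag{4}$$

In words, an adversary sees independent draws of the cost and chooses their weights from $K$. The unused weight goes to the mean.

The series converge uniformly on $K$, because $K$ is bounded in a finite dimensional subspace of $\ell^1$. Truncating them shows that the maximum is jointly measurable in $K$ and the draws. Formula (4) makes it clear that $\rho^K$ is coherent and law invariant. The segment $[0,ae_1]$ gives the semideviation, and $[e_1,e_2]$ gives the Gini measure.

**Lemma 4.** *For $K,K'\in\mathcal K_d$ and bounded $Z$,*

$$|\rho^K(Z)-\rho^{K'}(Z)|\le\sqrt{(2d+2)\operatorname{Var}Z}\;d_H(K,K').$$

*Proof.* Put $X_i=Z_i-\mathbb EZ$, so that $\rho^K(Z)=\mathbb EZ+\mathbb E\max_{q\in K}\langle q,X\rangle$. The span of $K\cup K'$ has an $\ell^2$-orthonormal basis $f_1,\dots,f_r\in\ell^1$, with $r\le2d+2$. The maxima over $K$ and $K'$ differ by at most

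$$d_H(K,K')\Big(\sum_j\langle f_j,X\rangle^2\Big)^{1/2}.$$

Since $\mathbb E\langle f_j,X\rangle^2=\operatorname{Var}Z$, Jensen's inequality finishes the proof. □

**Theorem 5.** *For a law invariant coherent risk measure $\rho$ the following are equivalent.*

1. *The set $A_N$ is weakly $d$-separable for infinitely many $N$.*
2. *There is a Borel probability measure $\nu$ on $\mathcal K_d$ such that $\rho=\int\rho^K\,\nu(dK)$.*
3. *The dual set of $\rho$ is weakly $d$-separable on every finite probability space.*

*In particular, each condition characterizes $\mathcal R_d$.*

*Proof.* Assume 1. For each such $N$, Lemma 1 gives a sum $\sum_lw_lK_l$ whose support function differs from $\rho_N(z)$ by at most $\|z\|_\infty/N$. Regarding $\mathcal P_N$ as a subset of $Q$, we obtain

$$\Big|\mathbb E\rho_N(Z_1,\dots,Z_N)-\sum_lw_l\rho^{K_l}(Z)\Big|\le\frac{\|Z\|_\infty}{N}. \tag{5}$$

Relabeling the coordinates of $K_l$ does not change $\rho^{K_l}$. Order them so that $\max_{q\in K_l}q_i$ is nonincreasing in $i$. By Lemma 2, $K_l$ then lies in

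$$Q_d=\{q\in Q:\ q_i\le(d+1)/i\text{ for all }i\},$$

which is compact in $\ell^2$.

Convexity and the bound on the dimension pass to Hausdorff limits. Hence the members of $\mathcal K_d$ contained in $Q_d$ form a compact metric space. A subsequence of the measures with mass $w_l$ at $K_l$ converges weakly to a probability measure $\nu$, which does not depend on $Z$. Lemmas 3 and 4 allow us to pass to the limit in (5), and this proves 2.

Assume 2. Fix scenario probabilities $p\in\mathcal P_N$, and let $I_1,I_2,\dots$ be independent indices with law $p$. Draw $K$ from $\nu$, independently of them. On this space $\rho(z)=\mathbb E h_C(z)$, where

$$C=\Big\{p+\sum_iq_i(e_{I_i}-p):q\in K\Big\}\subset\mathcal P_N$$

has dimension at most $d$. Minkowski averages of independent copies of $C$ are $d$-separable. By the law of large numbers, their support functions converge almost surely to $\rho$ on a countable dense set. They have a common Lipschitz constant, so the convergence is uniform on bounded sets. This proves 3, which contains 1. □

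### 4.2 Boxes

For $d=1$ we can also identify the measures that need no passage to a limit.

**Corollary 6.** *The class $\mathcal R_1$ consists of the functionals*

$$\rho(Z)=\mathbb EZ+\mathbb E\Big[\sum_i\beta_i(Z_i-\mathbb EZ)\Big]_+, \tag{6}$$

*where $\beta$ is a random sequence, independent of the $Z_i$, with $\sum_i[\beta_i]_+\le1$ and $\sum_i[-\beta_i]_+\le1$. All the sets $A_N$ are zonotopes if and only if $\beta$ can be chosen to take finitely many values, each with finite support.*

*Proof.* For a segment $K=[q',q]$, formula (4) reduces to (6) with $\beta=q-q'$. The endpoints can be labeled measurably by lexicographic order. Conversely, $\beta$ comes from the segment joining its positive and negative parts. The first assertion now follows from Theorem 5.

If $\beta$ takes finitely many values with finite support, then $\rho_N$ is a linear form plus finitely many positive parts of linear forms. Hence $A_N$ is a zonotope.

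For the converse we use only that $A_4$ is a polytope. We have $\rho_4(z)=\bar z+\mathbb E[\langle V,z\rangle]_+$, where

$$V=\sum_i\beta_i\big(e_{I_i}-\tfrac14\mathbf 1\big)$$

and the $I_i$ are independent and uniform on $\{1,2,3,4\}$. The function $\rho_4$ is linear on each of finitely many full dimensional polyhedral cones covering $\mathbb R^4$. If $z,z'$ are rational points of one cone, additivity shows that almost surely $\langle V,z\rangle\langle V,z'\rangle\ge0$. Thus, almost surely, either $V=0$ or $V^\perp$ misses the interiors of all the cones. In the latter case $V^\perp$ is one of their bounding hyperplanes. So $V$ lies almost surely in a fixed finite union $\Lambda$ of lines.

For fixed $\beta$, the vector $V$ depends continuously on $(I_i)$, and the law of $(I_i)$ has full support. Hence, for almost every $\beta$, every assignment of the indices gives $V\in\Lambda$. Suppose $\beta_j\ne0$ and $j\notin S$. Assign the indices in $S$ to 1, the index $j$ to 2, and all others to 3. Then

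$$\frac{\sum_{i\in S}\beta_i}{\beta_j}=\frac{V_1-V_4}{V_2-V_4}$$

belongs to a finite set determined by $\Lambda$. This bounds the numbers of positive and of negative entries of $\beta$, and leaves finitely many choices for their ratios.

Up to order, $\beta$ is therefore a scalar multiple of one of finitely many finitely supported sequences. Normalize each so that the larger of its positive and negative masses is one. The scalar then has modulus at most one. The last term of (6) is absolutely homogeneous in $\beta$, because the sum has mean zero. We may thus absorb the moduli into the probabilities and put the remaining mass at $\beta=0$. □

## 5 The Size of the Blocks

For $\alpha\in(0,1]$, the conditional value at risk is

$$\operatorname{CVaR}_\alpha(Z)=\max\{\mathbb E[\mu Z]:0\le\mu\le1/\alpha,\ \mathbb E\mu=1\}.$$

Let $\operatorname{CVaR}_{\alpha,n}(Z)$ be the expected value of this functional at the empirical distribution of $n$ draws. It equals $\rho^K(Z)$ for $K=\{q\in\mathcal P_n:q_i\le1/(n\alpha)\}$, so $\operatorname{CVaR}_{\alpha,d+1}\in\mathcal R_d$. It is continuous and nonincreasing in $\alpha$.

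The next estimate does not require any symmetry of $A$.

**Lemma 7.** *Let $N\ge d+1$, and let $A\subset\mathcal P_N$ be weakly $d$-separable with $\tau(A)\le1/\alpha$. Then*

$$\mathbb Eh_A(Z_1,\dots,Z_N)\le\operatorname{CVaR}_{\alpha,d+1}(Z).$$

*Proof.* It suffices to take $\alpha=1/\tau(A)$. By continuity we may assume that $A$ is one of the finite sums of Lemma 1. Lemma 2 then gives $A\subset\sum_sw_sL_s$ with $\sum_sw_s\tau(L_s)=\tau(A)$, where each $L_s$ is supported on $d+1$ coordinates.

Move these coordinates to the first $d+1$ places. Then replace $L_s$ by the Minkowski average $L_s'$ of its images under all permutations of those places. Neither operation changes $\tau(L_s)$ or $\mathbb Eh_{L_s}(Z_1,\dots,Z_N)$.

The set $L=\sum_sw_sL_s'\subset\mathcal P_{d+1}$ is permutation invariant and satisfies $\tau(L)=1/\alpha$. Therefore $q_i\le1/((d+1)\alpha)$ on $L$, and

$$\mathbb Eh_A(Z_1,\dots,Z_N)\le\mathbb Eh_L(Z_1,\dots,Z_{d+1})\le\operatorname{CVaR}_{\alpha,d+1}(Z).\qquad\square$$

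**Theorem 8.** *Let $d\ge1$ and $\alpha\in(0,1)$.*

1. *The largest member of $\mathcal R_d$ is $\mathbb E\max(Z_1,\dots,Z_{d+1})$.*
2. *The largest member of $\mathcal R_d$ that is bounded above by $\operatorname{CVaR}_\alpha$ is $\operatorname{CVaR}_{\alpha,d+1}$.*
3. *The largest $\kappa$ for which some $\rho\in\mathcal R_d$ satisfies*

$$\kappa\,(\operatorname{CVaR}_\alpha-\mathbb E)\le\rho-\mathbb E\le\operatorname{CVaR}_\alpha-\mathbb E$$

*is*

$$\kappa_d(\alpha)=1-\frac{\mathbb E[\alpha-B/(d+1)]_+}{\alpha(1-\alpha)},\qquad B\sim\operatorname{Bin}(d+1,\alpha). \tag{7}$$

*Proof.* For $\rho\in\mathcal R_d$, Lemma 2 gives $\tau(A_N)\le d+1$. Apply Lemma 7 at the level $1/(d+1)$, and let $N\to\infty$ using Lemma 3. This proves 1. If $\rho\le\operatorname{CVaR}_\alpha$, then $\tau(A_N)=N\rho_N(e_1)\le1/\alpha$, and the same argument gives $\rho\le\operatorname{CVaR}_{\alpha,d+1}$.

Put $g(t)=\min(1,t/\alpha)$ and $\tilde g(t)=\mathbb Eg(B_t/(d+1))$, where $B_t\sim\operatorname{Bin}(d+1,t)$. For $Z\ge0$ we have the standard formula

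$$\operatorname{CVaR}_\alpha(Z)=\int_0^\infty g(P(Z>s))\,ds.$$

Applying it to the empirical distribution gives the same formula for $\operatorname{CVaR}_{\alpha,d+1}$, with $\tilde g$ in place of $g$. Jensen's inequality yields $\tilde g\le g$, which completes the proof of 2.

By 2, it suffices to consider $\rho=\operatorname{CVaR}_{\alpha,d+1}$ in 3. The function $\tilde g$ is concave, being a Bernstein polynomial of a concave function. Both $g(t)-t$ and $\tilde g(t)-t$ vanish at 0 and 1, and the first is linear on either side of $\alpha$. Hence

$$\tilde g(t)-t\ge\frac{\tilde g(\alpha)-\alpha}{1-\alpha}\,(g(t)-t),$$

with equality at $t=\alpha$. The fraction equals (7). Integration, after adding a constant to $Z$, proves the lower estimate in 3. The indicator of an event of probability $\alpha$ shows that the constant cannot be increased. □

Thus the classes $\mathcal R_d$ increase strictly, and none contains $\operatorname{CVaR}_\alpha$ for $\alpha<1$. For fixed $\alpha$, the central limit theorem gives

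$$1-\kappa_d(\alpha)\sim\frac1{\sqrt{2\pi\alpha(1-\alpha)\,d}}\qquad(d\to\infty).$$

For boxes, (7) gives $\kappa_1(\alpha)=\min(\alpha,1-\alpha)$. The semideviation with $a=\min(1,(1-\alpha)/\alpha)$ already attains this constant. Indeed, its densities are at most $1+a\le1/\alpha$, and $\operatorname{CVaR}_\alpha(Z)-\mathbb EZ\le\mathbb E[Z-\mathbb EZ]_+/\alpha$.

## 6 The Number of Blocks

We now turn to exact descriptions. We will use the fact that a function of a few linear forms has its Fourier transform supported on their span, as is done for shallow neural networks in [7]. We first bound the part of a permutation orbit that fits in a subspace of small dimension. The corresponding question for hyperplanes is studied in [10].

**Lemma 9.** *Let $N\ge3d+11$, and let $v\in\mathbb R^N$ have no value repeated $N-1$ or more times. Let $v_\pi$ be a uniformly random permutation of $v$. For every subspace $E$ of dimension at most $d$,*

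$$P(v_\pi\in E)\le\frac{d(d+1)}{N(N-1)}.$$

*Proof.* We use twice that the elements of a subspace of dimension at most $d$ are determined by a suitable set of $d$ coordinates.

Suppose first that some value $c$ occurs exactly $N-2$ times. Then $v_\pi=c\mathbf 1+xe_i+ye_j$, where $x,y\ne0$ are fixed and $(i,j)$ is a uniform ordered pair of distinct indices. Call the pair good if this vector lies in $E$.

We may assume that $E$ is spanned by the vectors of at most $d$ good pairs. Let $T$ be the union of these pairs. Every element of $E$ is constant outside $T$. Since $N-|T|\ge3$, every good pair lies in $T$.

Fix $k\notin T$. The linear map $w\mapsto w-w_k\mathbf 1$ sends $E$ to a subspace containing $xe_i+ye_j$ for every good pair. Choose a set $J$ of $d$ coordinates that determines the elements of this subspace. A good pair must meet $J$. If exactly one of its indices is in $J$, that index and its place in the pair determine the other. Hence there are at most $d(d-1)+2d=d(d+1)$ good pairs, as required.

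Suppose now that every value occurs at most $N-3$ times. There is a set of values that occupies $s$ positions, with $3\le s\le N-3$. To find it, take one value of multiplicity at least three if there is one, and otherwise collect values until they occupy three or four positions. Passing to the complement, we may assume $s\le N/2$.

Let $S$ be the set of positions of these values in $v_\pi$, and let $J$ be a set of $d$ coordinates determining the elements of $E$. Condition on the entries of $v_\pi$ in $J$. If $|S\cap J|=j$, the set $S\setminus J$ is uniform among $\binom{N-d}{s-j}$ possibilities, and at most one is compatible with $v_\pi\in E$. Since $P(|S\cap J|=j)=\binom dj\binom{N-d}{s-j}/\binom Ns$, we obtain, with $r=\min(s,d+2)\ge3$,

$$P(v_\pi\in E)\le\frac{\sum_{j\le r}\binom dj}{\binom Ns}\le\frac{\binom{d+r}{r}}{\binom Nr}=\prod_{i=1}^r\frac{d+i}{N-i+1}.$$

Every factor is at most one, so we may keep only the first three. The claim follows from $(d+2)(d+3)\le3d(d+3)\le d(N-2)$. □

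**Theorem 10.** *Let $N\ge3d+11$, and let $\rho$ be a permutation invariant coherent risk measure on $\mathbb R^N$. Suppose that its dual set is $d$-separable with*

$$M<\frac{N(N-1)}{d(d+1)} \tag{8}$$

*blocks. Then, for some $a\in[0,N/(N-1)]$,*

$$\rho(z)=\bar z+\frac aN\sum_{i=1}^N[z_i-\bar z]_+.$$

*If a law invariant coherent risk measure has such a description of $A_N$ for infinitely many $N$, it is a mean upper semideviation with $a\in[0,1]$. For every $d$, both conclusions fail if equality is allowed in (8).*

*Proof.* Let $H=\{z:\bar z=0\}$, and let $D$ be the restriction of $\rho$ to $H$. It is Lipschitz, so it has a Fourier transform $\widehat D$ as a tempered distribution on $H$. We write $\Delta_uf(z)=f(z+u)-f(z)$.

**Step 1: the support of $\widehat D$.** Let $E_l$ be the linear space parallel to the affine hull of the block $K_l$. The sum of the coordinates is constant on $K_l$, so $E_l\subset H$. Up to a linear term, $h_{K_l}$ is invariant under translations orthogonal to $E_l$. Its Fourier transform is therefore supported in $E_l$, and

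$$\operatorname{supp}\widehat D\subset E_1\cup\dots\cup E_M.$$

This support is permutation invariant. By Lemma 9 and (8), the subspaces $E_l$ cannot cover the orbit of a vector unless $N-1$ of its entries are equal. Hence $\operatorname{supp}\widehat D$ lies in the union of the $N$ lines $\Lambda_i=\mathbb R(e_i-\mathbf 1/N)$.

**Step 2: disjoint transfers do not interact.** Let $u$ be a multiple of $e_1-e_2$, and let $u'$ be a multiple of $e_j-e_k$ with $j,k\ge3$. We claim that $G=\Delta_u\Delta_{u'}D$ vanishes. Note that each $\Lambda_i$ is orthogonal to $u$ or to $u'$.

Every nonzero point of $H$ has a neighborhood that avoids the origin and all the lines except possibly one, say $\Lambda_i$. Let $\phi$ be a Schwartz function whose Fourier transform has compact support in this neighborhood. The function $f=D*\phi$ is bounded, because $D$ is Lipschitz and $\int\phi=0$. Its Fourier transform has compact support in $\Lambda_i$, and hence has some finite order $r$.

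Suppose $u\perp\Lambda_i$; the other case is the same. The Fourier multiplier of $\Delta_u^{r+1}$ vanishes on $\Lambda_i$, together with its derivatives up to order $r$. A compactly supported distribution of order $r$ annihilates smooth functions that vanish in this way on its support [9, Theorem 2.3.3]. Thus $\Delta_u^{r+1}f=0$. Each sequence $n\mapsto f(z+nu)$ is then a bounded polynomial, so $\Delta_uf=0$. It follows that $G*\phi=0$.

We conclude that $\widehat G$ is supported at the origin, so $G$ is a polynomial. It is bounded, hence constant. The constant is zero, because otherwise the bounded function $\Delta_{u'}D$ would grow linearly along $u$.

**Step 3: the form of $D$.** To merge two coordinates, add the second to the first and replace the second by zero. By Step 2 and symmetry, the resulting decrease of $D$ depends only on the two values $x,y$. It equals

$$J(x,y)=D(x,y,-x-y,0,\dots,0)-D(x+y,0,-x-y,0,\dots,0).$$

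The function $J$ is Lipschitz, positively homogeneous, and a difference of convex functions, with $J(x,0)=0$. Merging three coordinates in two ways gives

$$J(x,y)+J(x+y,w)=J(y,w)+J(x,y+w). \tag{9}$$

The limit $\psi(x)=\lim_{w\downarrow0}J(x,w)/w$ exists. By homogeneity it is constant on each open half line. By (9), the right derivative of $J(x,\cdot)$ at $y$ is $\psi(x+y)-\psi(y)$. Integration gives

$$J(x,y)=c\,\big([x]_++[y]_+-[x+y]_+\big),\qquad c=\psi(-1)-\psi(1).$$

So $D(z)-c\sum_i[z_i]_+$ is unchanged by merging. Merging all coordinates of $z\in H$ produces zero, and therefore $D(z)=c\sum_i[z_i]_+$.

Since $\rho(z)=\bar z+D(z-\bar z\mathbf 1)$, this is the asserted formula with $a=Nc$. Convexity gives $a\ge0$, and $\rho(-e_1)\le0$ gives $a\le N/(N-1)$.

In the law invariant case, pass to a subsequence along which these coefficients converge to some $a\in[0,1]$. Lemma 3 and the law of large numbers give $\rho(Z)=\mathbb EZ+a\,\mathbb E[Z-\mathbb EZ]_+$.

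**Step 4: sharpness.** By Wilson's theorem [18], for all large $N\equiv1\pmod{d(d+1)}$ there is a family of $(d+1)$-element subsets of $\{1,\dots,N\}$ containing each pair exactly once. It has $N(N-1)/(d(d+1))$ members. Group the terms of (2) by these subsets. Each group is the support function of a set of dimension $d$, and the linear term can be added to any group. Thus the Gini measure attains equality in (8).

It is not a semideviation. Its value at $e_1$ would force $a=1$, while its value at $e_1-e_2$ is $2(N-1)/N^2\ne1/N$. □

## 7 Application to the Two Stage Problem

Every measure in the second part of Corollary 6 can serve as the first stage measure in the master problems of [5], with bounds as the only constraints on the risk variables. For a fixed $\beta=(\beta_1,\dots,\beta_k)$, formula (6) shows that (1) is replaced by

$$q=p+\sum_{i_1,\dots,i_k}\xi_{i_1\dots i_k}\,p_{i_1}\cdots p_{i_k}\sum_{j=1}^k\beta_j(e_{i_j}-p),\qquad 0\le\xi\le1.$$

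Finite mixtures are handled by averaging such expressions. For $N\ge14$ equally likely scenarios, Theorem 10 shows that any choice other than a semideviation requires at least $N(N-1)/2$ variables, however the box is chosen.

Section 4 of [5] also dualizes the second stage measures. Let there be $N\ge2$ first stage scenarios and $N_i$ subscenarios of scenario $i$, all with positive probabilities. Put $\widetilde N=\sum_iN_i$. For $y=(y_1,\dots,y_N)\in\mathbb R^{\widetilde N}$ define

$$h(y)=\rho^{(1)}(R(y)),\qquad R_i(y)=\rho^{(2)}_i(y_i).$$

The dual set of $h$ is linearly isomorphic to the set of pairs $(\mu,\sigma)$ in formula (20) of [5]. Even when each stage has a box description, the composition needs a very large block.

**Theorem 11.** *Let $\rho^{(1)}$ and all $\rho^{(2)}_i$ be mean upper semideviations with coefficients in $(0,1]$. The smallest $d$ for which the dual set of $h$ is $d$-separable, with any finite number of blocks, is $\widetilde N-N+1$.*

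*Proof.* Let $a$ be the coefficient of $\rho^{(1)}$, and put $m(y)=\langle p,R(y)\rangle$. Then

$$h=(1-a)\,m+a\sum_ip_i\max(R_i,m).$$

The dual set of $m$ has dimension $\widetilde N-N$, and its direction space contains that of the dual set of each $R_i$. Taking the convex hull of the two sets adds at most one dimension. This proves the upper bound.

Now let $h=\sum_lh_{K_l}$. For $t\in\mathbb R^N$, let $\hat t\in\mathbb R^{\widetilde N}$ equal $t_i$ on all subscenarios of scenario $i$. Then $h(y+\hat t)=\rho^{(1)}(R(y)+t)$. Since $\rho^{(1)}$ is not linear, there is a block $K$ for which $g(t)=h_K(\hat t)$ is not linear.

The hyperplanes $H_i=\{t:t_i=\langle p,t\rangle\}$ divide $\mathbb R^N$ into closed cones on which $\rho^{(1)}$ is linear. If a sum of convex functions is affine on a convex set, so is each summand. Put $y^0=y-\widehat{R(y)}$. The function $t\mapsto h_K(y^0+\hat t)$ is then affine on each cone. Its slope along the ray through $t$ is $g(t)$, by homogeneity. Consequently,

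$$h_K(y+\hat t)=h_K(y^0)+g(t+R(y)). \tag{10}$$

In particular, $g$ is linear on each cone. As it is not linear, its gradients $\gamma,\gamma'$ differ on two adjacent cones. Their common facet lies in some $H_i$, and $\gamma-\gamma'$ is normal to $H_i$.

Let $w$ be orthogonal to the direction space of $K$, so that $h_K(\cdot+w)-h_K(\cdot)$ is constant. Fix $y$ and put $v=R(y+w)-R(y)$. By (10), $g(\cdot+v)-g(\cdot)$ is constant. Evaluating it far inside each of the two cones gives $\langle\gamma,v\rangle=\langle\gamma',v\rangle$. Hence $v\in H_i$, that is,

$$\sum_k(e_i-p)_k\big[\rho^{(2)}_k(y_k+w_k)-\rho^{(2)}_k(y_k)\big]=0\quad\text{for all }y.$$

All coefficients $(e_i-p)_k$ are nonzero, so each bracket is independent of $y_k$. Comparing $y_k=0$ with $y_k=-w_k$ gives $\rho_k^{(2)}(w_k)+\rho_k^{(2)}(-w_k)=0$. The left side is a positive multiple of the mean absolute deviation of $w_k$, so $w_k$ is constant.

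Therefore $w=\hat v$ with $v\in H_i$. The orthogonal complement of the direction space of $K$ has dimension at most $N-1$, and $\dim K\ge\widetilde N-N+1$. □

## 8 Conclusions

We characterized the law invariant coherent risk measures whose dual sets are limits of sums of $d$-dimensional blocks, and we found their best approximation of the conditional value at risk from below. Among law invariant measures with exact descriptions of fixed block size, only the mean upper semideviations avoid quadratic growth in the number of equally likely scenarios. Composing two semideviations with positive coefficients forces one large block. This gives a structural reason to leave the second stage measure in the scenario subproblems, as is done in Section 6 of [5].

Our lower bounds concern descriptions without linking constraints, and do not apply to general linear programming formulations. Theorems 10 and 11 also require exact descriptions. We have not determined the number of blocks needed for a prescribed approximation error.

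## References

[1] Philippe Artzner, Freddy Delbaen, Jean-Marc Eber, and David Heath, *Coherent measures of risk*, Math. Finance **9** (1999), 203–228.

[2] Egor Bakaev, Florestan Brunck, and Amir Yehudayoff, *Approximation depth of convex polytopes*, preprint, 2025.

[3] Ethan D. Bolker, *A class of convex bodies*, Trans. Amer. Math. Soc. **145** (1969), 323–345.

[4] Alexander S. Cherny and Dilip B. Madan, *Coherent measurement of factor risks*, arXiv:math/0605062, 2006.

[5] Ricardo A. Collado, Dávid Papp, and Andrzej Ruszczyński, *Scenario decomposition of risk-averse two stage stochastic programming problems*, RUTCOR Research Report RRR 2-2012, Rutgers University, 2012.

[6] Darinka Dentcheva and Andrzej Ruszczyński, *Mini-batch risk forms*, SIAM J. Optim. **33** (2023).

[7] Ronen Eldan and Ohad Shamir, *The power of depth for feedforward neural networks*, Conference on Learning Theory, 2016.

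[8] Andreas Griewank and Philippe L. Toint, *On the unconstrained optimization of partially separable functions*, Nonlinear Optimization 1981, Academic Press, 1982.

[9] Lars Hörmander, *The analysis of linear partial differential operators I*, second ed., Springer, 1990.

[10] Jiahui Huang, David McKinnon, and Matthew Satriano, *What fraction of an $S_n$-orbit can lie on a hyperplane?*, Linear Algebra Appl. **613** (2021).

[11] Olav Kallenberg, *Canonical representations and convergence criteria for processes with interchangeable increments*, Z. Wahrsch. Verw. Gebiete **27** (1973), 23–36.

[12] J. F. C. Kingman, *The representation of partition structures*, J. London Math. Soc. (2) **18** (1978), 374–380.

[13] Shigeo Kusuoka, *On law invariant coherent risk measures*, Adv. Math. Econ. **3** (2001), 83–95.

[14] Daniel Levy, Yair Carmon, John C. Duchi, and Aaron Sidford, *Large-scale methods for distributionally robust optimization*, Advances in Neural Information Processing Systems **33**, 2020.

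[15] Włodzimierz Ogryczak and Andrzej Ruszczyński, *Dual stochastic dominance and related mean-risk models*, SIAM J. Optim. **13** (2002), 60–78.

[16] Yves Raynaud and Carsten Schütt, *Some results on symmetric subspaces of $L_1$*, Studia Math. **89** (1988).

[17] Rolf Schneider, *Convex bodies: the Brunn–Minkowski theory*, second ed., Cambridge University Press, 2014.

[18] Richard M. Wilson, *An existence theory for pairwise balanced designs, III: Proof of the existence conjectures*, J. Combin. Theory Ser. A **18** (1975), 71–79.
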